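# The Fermat distance with a polynomially large parameter: separating geometry from noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample Fermat distance depends on a parameter $\alpha$. Large values are needed to resolve the geometry of the data, but Chazal et al. conjectured that the relative noise grows exponentially in $\alpha/d$. We prove that, in every dimension $d\ge2$, this noise is carried by two additive endpoint terms that can be computed from the sample. Once they are subtracted, the sample distance estimates the macroscopic one with polynomially small relative error, simultaneously for all $2\le\alpha\le n^\kappa$, where $\kappa=\kappa(d)>0$. No estimator can do so for $\alpha\gg\sqrt n$. Within this range we also determine where the conjecture holds for the uncorrected distance. Its coefficient of variation tends to zero below $\alpha=\log n/\log\log n$ and equals $2^{(1+o(1))\alpha/d}$ above it.

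**Keywords:** Fermat distance, metric learning, first-passage percolation, strong disorder, continuum percolation.

## 1. Introduction

Let $\mathcal M\subset\mathbb R^D$ be a smooth, compact, connected manifold without boundary, of dimension $d\ge2$. Let $Q_n$ consist of $n$ independent points with a positive Lipschitz density $f$ on $\mathcal M$. We write $q(x)$ for the sample point closest to $x$, and set $\beta=(\alpha-1)/d$.

**Definition 1.1** (Sample Fermat distance). The cost of a path $(q_1,\dots,q_k)$ of sample points is $\sum_j|q_{j+1}-q_j|^\alpha$. The least cost of a path from $q(x)$ to $q(y)$ is denoted by $D_{Q_n,\alpha}(x,y)$.

**Definition 1.2** (Macroscopic Fermat distance). We set $D^d_\alpha(x,y)=\inf_\gamma\int_\gamma f^{-\beta}$, over rectifiable curves in $\mathcal M$ from $x$ to $y$.

For fixed $\alpha>1$,
$$n^{\beta}D_{Q_n,\alpha}(x,y)\longrightarrow\mu(\alpha,d)\,D^d_\alpha(x,y)\qquad\text{a.s.},\tag{1.1}$$
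where $\mu(\alpha,d)$ is the time constant of Euclidean first-passage percolation [12, 13]. See [14, 10, 8] for this limit, [9] for rates, and [11] for the consistency of centroid methods. All these results keep $\alpha$ fixed.

Chazal, Ferraris, Groisman, Jonckheere, Pascal and Sapienza [3] asked how $\alpha$ should be chosen. They showed that clusters of density $a_1$ in a background of density $a_0$ are separated once $\alpha-1$ exceeds a multiple of $1/\log(a_1/a_0)$. Faint clusters thus call for large $\alpha$. They also proved that in dimension one the coefficient of variation is exponential in $\alpha$, and conjectured exponential growth in $\alpha/d$ in general. This would limit $\alpha$ to the order of $\log n$. The question is therefore how fast $\alpha$ may grow before the sample distance stops carrying the macroscopic one.

**Contributions.** We show that the answer is a power of $n$ in every dimension $d\ge2$. Theorem 2.2 gives, uniformly for $2\le\alpha\le n^\kappa$,
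$$D_{Q_n,\alpha}(x,y)=E(x)+E(y)+(1+o(1))\,n^{-\beta}\mu(\alpha,d)D^d_\alpha(x,y),$$
where $E(x)$ is the cost of leaving a small ball around $x$. The endpoint terms may exceed the last term by a factor exponential in $\alpha$, yet the error is small relative to the last term. We also determine $\mu(\alpha,d)$ up to a power of $\alpha$. Theorem 3.1 then settles the conjecture of [3] in this setting, with a sharp threshold and the exact exponential rate.

In the language of first-passage percolation, large $\alpha$ means strong disorder. Physicists predict that averaging resumes beyond a length that is a power of the disorder strength [2]. Our results prove a polynomial upper bound on that length for the Euclidean model in all dimensions. The percolation input is adapted from recent work of Feng [7] on lattice bond percolation, as explained in Section 4.

## 2. Consistency and an upper range for $\alpha$

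### 2.1. Preliminaries

We write $B(x,r)$ and $\bar B(x,r)$ for open and closed Euclidean balls, and $\omega_d$ for the volume of the unit ball of $\mathbb R^d$. The $r$-offset of a set $X$ is $X^r=\{z:\operatorname{dist}(z,X)\le r\}$.

Join two points of a homogeneous Poisson process on $\mathbb R^d$ when they are within distance one. Let $\lambda_c\in(0,\infty)$ be the critical intensity for the existence of an infinite cluster. The critical connection radius at intensity one is $r_c=\lambda_c^{1/d}$.

**Definition 2.1** (Exit cost and corrected distance). Let
$$E_\rho(x)=\min\{D_{Q_n,\alpha}(x,z):z\in Q_n,\ |z-q(x)|\ge\rho\},$$
with value $0$ if there is no such $z$. For $\rho_n=n^{-1/(2d)}$, set
$$\widetilde D_{Q_n,\alpha}(x,y)=D_{Q_n,\alpha}(x,y)-E_{\rho_n}(x)-E_{\rho_n}(y).$$

### 2.2. A polynomial range of parameters

**Theorem 2.2.** For every $d\ge2$ there is $\kappa=\kappa(d)>0$ with the following property. For $n\ge n_0$, with probability at least $1-\exp(-n^{2\kappa})$,
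$$\left|\frac{n^{\beta}\,\widetilde D_{Q_n,\alpha}(x,y)}{\mu(\alpha,d)\,D^d_\alpha(x,y)}-1\right|\le n^{-1/(20d)}$$
for all $\alpha\in[2,n^\kappa]$ and all $x,y\in\mathcal M$ with $|x-y|\ge n^{-1/(4d)}$. Here $n_0$ depends only on $\mathcal M$, a lower bound for $f$ and a bound for its Lipschitz constant.

All proofs are collected in Appendix A. The normalizing constant is governed by the percolation threshold.

**Proposition 2.3.** There is $C=C(d)$ such that $\alpha^{-C}r_c^\alpha\le\mu(\alpha,d)\le\alpha^Cr_c^\alpha$ for all $\alpha\ge2$.

No estimator has more than a polynomial range.

**Proposition 2.4.** Fix $x\ne y$ and let $\alpha_n/\sqrt n\to\infty$. There are densities $f_0$ and $f_n$, uniformly Lipschitz and uniformly positive, such that no statistic $S_n$ satisfies $S_n/D^d_{\alpha_n}(x,y)\to1$ in probability under both.

**Remark 2.5.** Theorem 2.2 holds for all $\alpha$ at once, so the parameter may be selected from the data. The range contains the values required in [3] for polynomially small density contrasts. No correction is needed in expressions where the endpoint terms cancel, such as $D(x,y)+D(x',y')-D(x,y')-D(x',y)$.

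**Remark 2.6.** Our $\kappa$ is small, and the error exponent has not been optimized. The heuristics of [2] suggest that the range ends at $n^{1/(d\nu)}$, where $\nu$ is the correlation-length exponent of percolation. We do not prove this.

## 3. Variability for growing $\alpha$

Write $\mathrm{CV}(Z)=\sqrt{\operatorname{Var}Z}/\mathbb EZ$ and $\alpha_n^*=\log n/\log\log n$.

**Theorem 3.1.** Fix $x\neq y$ and $\delta\in(0,1)$, and let $\alpha=\alpha_n\in[2,n^\kappa]$. The following hold as $n\to\infty$.

1. In the whole range, $\mathrm{CV}(\widetilde D_{Q_n,\alpha}(x,y))=O(n^{-1/(20d)})$.
2. If $\alpha\le(1-\delta)\alpha_n^*$, then $\mathrm{CV}(D_{Q_n,\alpha}(x,y))=O(n^{-c})$ for some $c=c(d,\delta)>0$, and the ratio of the two sides of (1.1) tends to one in $L^2$.
3. If $\alpha\ge(1+\delta)\alpha^*_n$, then
$$\mathrm{CV}(D_{Q_n,\alpha}(x,y))=2^{(1+o(1))\alpha/d}.$$

The third statement is the conjectured exponential law. It appears abruptly, at a threshold that does not depend on $d$ or $f$. By the first statement, it is entirely an endpoint effect. That heavy tails of passage times can be confined to the endpoints is an idea going back to Cox and Durrett [4], for a fixed weight distribution.

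## 4. Connections near the percolation threshold

Let $\mathcal P$ be a Poisson process of intensity $\lambda$ on $\mathbb R^d$. A *chain* is a finite sequence in $\mathbb R^d$ with steps of length at most one. We write $X\leftrightarrow Y$ in $\Omega$ if some chain from $X$ to $Y$ has all its intermediate points in $\mathcal P\cap\Omega$. Set $\pi_\lambda(r)=\mathbb P(0\leftrightarrow B(0,r)^c)$.

Changing a length by a factor $1+\epsilon$ changes its cost by about $e^{\alpha\epsilon}$. We therefore need to control percolation within $1/\alpha$ of its threshold, at scales polynomial in $\alpha$. The first tool compares a random cluster with deterministic chains.

**Lemma 4.1** (Path comparison). There is $c_0=c_0(d)\in(0,1)$ with the following property. Let $X$ be finite, let $A,Y$ be closed, and let $\Omega,\Omega'$ be bounded Borel sets such that $\Omega'$ contains the $2$-offset of $\Omega$. Then
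$$\mathbb P(X\leftrightarrow A\text{ in }\Omega',\ X\not\leftrightarrow Y\text{ in }\Omega')\le\sup_\gamma\mathbb P(X\cup\gamma\not\leftrightarrow Y\text{ in }\Omega)^{c_0},$$
where $\gamma$ ranges over deterministic chains from $X$ to $A^1$.

**Proposition 4.2.** There are $c,C>0$, depending only on $d$, such that the following hold for $0<\epsilon\le1/2$ and $s\ge\epsilon^{-C}$.

(a) If $\lambda=(1-\epsilon)\lambda_c$, then $\pi_\lambda(s)\le e^{-s^c}$.

(b) If $\lambda=(1+\epsilon)\lambda_c$, then with probability at least $1-e^{-s^c}$ some $x\in\mathcal P\cap B(0,s/200)$ satisfies $x\leftrightarrow B(x,2s)^c$.

(c) If $\lambda=(1+\epsilon)\lambda_c$ and $Y$ is a finite sequence from $B(0,s/4)$ to $B(0,s/2)^c$ with steps at most $4$, then
$$\mathbb P\big(0\leftrightarrow B(0,s/2)^c,\ 0\not\leftrightarrow Y\text{ in }B(0,s)\big)\le e^{-s^c}.$$

Lemma 4.1 is a continuum version of [7, Theorem 2]. The tilted measure and the convexity argument in its proof, and the second-moment strategy of Lemma A.2, are Feng's. That paper also reports a related independent preprint of Demin. Its results concern independent bonds and do not apply to $\mathcal P$, so we give full proofs.

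We further use the resampling argument of [1], the sharpness argument of [6] (see [18] for the continuum), and a contact argument from [5, Section 2], which is attributed there to an idea of Hutchcroft.

These estimates produce a network of sample points, called hubs, between which travel is cheap. The main step towards Theorem 2.2 is to show that every geodesic returns to this network at polynomially short intervals (Lemma A.5). This splits off the endpoint terms. It also allows a geodesic to be repaired cheaply after a local change of the sample, which gives concentration without any factor exponential in $\alpha$.

## Appendix A. Proofs

Constants $c,C$ may change from line to line. Exponents of $s,L,n,\epsilon$ depend only on $d$, and so do all constants in A.1 and A.2. Later, other constants may also depend on $\mathcal M$ and the bounds on $f$. We use the Mecke formula, the Harris inequality and Russo's formula for Poisson processes [15].

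### A.1. The path comparison

**Lemma A.1.** Consider a finite graph with the following vertices: a set $S$ of terminals and two vertices $\mathsf a,\mathsf t$, all permanently open, and sites, open independently with probabilities in $(0,1)$. Assume that the neighbours of each site, other than $\mathsf a,\mathsf t$, are covered by $\chi$ cliques.

Let $b$ count the open clusters that meet $S$ and contain neither $\mathsf a$ nor $\mathsf t$. Let $\hat{\mathbb P}$ have density proportional to $2^b$. Let $M$ be the event that no open path avoiding $\mathsf a$ joins $\mathsf t$ to $S$. Then $\hat{\mathbb P}(M)^k\le\mathbb P(M)$ for $k=2^{\chi+1}+1$.

*Proof.* We use induction on the number of sites. If no site is adjacent to $\mathsf t$, then $M$ is deterministic. Otherwise let $v$ be such a site, open with probability $p$. Let $G_0$ be the graph with $v$ deleted, and $G_1$ the graph with $v$ merged into $\mathsf t$. Both satisfy the hypotheses.

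Under the tilted measure $\hat{\mathbb P}_0$ of $G_0$, colour each cluster counted by $b$ blue with probability $1/2$, independently. Let $I$ be the event that $v$ has a blue neighbour. We claim that
$$\hat{\mathbb P}_0(I\cap M)\ge\hat{\mathbb P}_0(I)\,\hat{\mathbb P}_0(M).\tag{A.1}$$

Add permanently open vertices $\mathsf r,\mathsf b$, and join $\mathsf r$ to $\mathsf a$ and $\mathsf t$. Join each terminal to $\mathsf r$ and to $\mathsf b$ through two new sites, each open with probability $z$. Condition the product measure on $\mathsf r\not\leftrightarrow\mathsf b$. As $z\uparrow1$, each terminal has exactly one new site open, and there are $2^b$ admissible choices. The limit is thus the coloured measure, the blue clusters being those attached to $\mathsf b$.

Fix $z<1$. Given one of the clusters $C_{\mathsf r},C_{\mathsf b}$, the other is the cluster of its source in a fresh configuration from which the first cluster and its neighbours are deleted. Resample the two alternately in this way, from a fixed admissible state. This Markov chain converges to the conditional law, since a round with all sites closed erases its memory.

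At every time, $C_{\mathsf b}$ is increasing and $C_{\mathsf r}$ is decreasing in the configurations used to resample $C_{\mathsf b}$. The reverse holds for those used to resample $C_{\mathsf r}$. The event $I$ is increasing in $C_{\mathsf b}$ and $M$ is decreasing in $C_{\mathsf r}$. The Harris inequality and passage to the two limits give (A.1).

We may assume $m=\hat{\mathbb P}_0(M)>0$. Let $j\le\chi$ be the number of clusters counted by $b$ in $G_0$ that are adjacent to $v$. Opening $v$ lowers $b$ by $j$. The event $M_1$ that $M$ holds with $v$ open is contained in $M\cap\{j=0\}$. Put
$$g=\hat{\mathbb P}_0(I)=1-\hat{\mathbb E}_0\,2^{-j},\qquad h=1-\hat{\mathbb P}_0(M_1\mid M).$$
By (A.1), $g\le\hat{\mathbb P}_0(I\mid M)\le(1-2^{-\chi})h$. Splitting according to the state of $v$ gives
$$\hat{\mathbb P}(M)=F(p):=m\,\frac{1-ph}{1-pg}.$$
The second derivative of $F^k$ is a nonnegative multiple of
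$$(h-g)\big[(k-1)(h-g)-2g(1-ph)\big],$$
which is nonnegative because $h-g\ge2^{-\chi}g$. Hence $F(p)^k\le(1-p)F(0)^k+pF(1)^k$. By induction in $G_0$ and $G_1$, this is at most $\mathbb P(M)$. ∎

*Proof of Lemma 4.1.* If $X$ meets $A^1$, take $\gamma$ to be a single point. Assume from now on that it does not.

*Step 1: selecting a connected set.* Cut $\Omega'$ into cells by a grid of cubes of diameter $1/4$. Form a graph $G$ on the cells and two more vertices $\mathsf o,\mathsf a$. The content of a cell is its set of Poisson points, and the contents of $\mathsf o,\mathsf a$ are $X,A$. Join two vertices when their contents are within distance one.

On $\{X\leftrightarrow A\text{ in }\Omega'\}$, choose uniformly an edge set $H$ whose vertices of odd degree are exactly $\mathsf o$ and $\mathsf a$. There are $2^{\mathrm{cyc}(G)}$ choices, where $\mathrm{cyc}=\#\text{edges}-\#\text{vertices}+\#\text{components}$. Let $W$ be the vertex set of the component of $\mathsf o$ in $H-\mathsf a$, and let $Z$ be the union of its contents. Every point of $Z$ is connected to $X$. Since $H$ joins $\mathsf o$ to $\mathsf a$, the set $Z$ contains $X$ and a chain from $X$ to $A^1$.

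An edge set with $W=w$ consists of a part inside $w\cup\{\mathsf a\}$ and an arbitrary even subgraph of $G-w$. Thus $\mathbb P(W=w\mid\mathcal P)$ equals $2^{\mathrm{cyc}(G-w)-\mathrm{cyc}(G)}$ times a function of the contents of $w$.

Let $U$ be the union of the cells outside $w$. For each $v\in w$ and each cell outside $w$, call *terminal* the part of that cell within distance one of the content of $v$. The corresponding edge of $G$ is absent exactly when the terminal contains no Poisson point. Consequently, given $W=w$ and its contents, $\mathcal P\cap U$ has density proportional to $2^{b'}$, where
$$b'=\#\{\text{empty terminals}\}+\#\{\text{clusters of }\mathcal P\cap U\text{ meeting a terminal but not }A^1\}.$$

*Step 2: removing the tilt.* If $Z$ meets $Y^1$, then $X\leftrightarrow Y$, so assume it does not. Represent each terminal, $A^1$ and $Y^1$ by a permanently open vertex adjacent to the points it contains. Call the last two $\mathsf a$ and $\mathsf t$.

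In the notation of Lemma A.1, $M=\{Z\not\leftrightarrow Y\text{ in }U\}$, and $b\le b'$ with equality on $M$. So $M$ is no more likely under the tilt $2^{b'}$ than under $2^b$.

Partition $U$ into small pieces compatible with the terminals, $A^1$ and $Y^1$. Treat each piece of positive volume as a site, open if occupied, with adjacency determined by representative points. The clique condition holds with $\chi=\chi(d)$. As the mesh tends to zero, the graph of open sites almost surely agrees eventually with that of $\mathcal P\cap U$, and $b$ stays bounded. Lemma A.1 therefore gives
$$\mathbb P(X\not\leftrightarrow Y\text{ in }\Omega'\mid W,Z)\le\mathbb P(Z\not\leftrightarrow Y\text{ in }U)^{1/k}.$$
On the right, $Z$ and $U$ are frozen and the Poisson process is fresh.

*Step 3: restoring the revealed cells.* Let $K$ consist of $Y$ and the Poisson points of $\Omega\setminus Z^1$ connected to $Y$ within that set. Put $F=K^1\cap Z^1$. Writing $|\cdot|$ for volume,
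$$\mathbb P(Z\not\leftrightarrow Y\text{ in }\Omega)=\mathbb Ee^{-\lambda|F\cap\Omega|},\qquad\mathbb P(Z\not\leftrightarrow Y\text{ in }U)\le\mathbb Ee^{-\lambda|F\cap U|}.$$
Suppose that a cell of $w$ contains a point $z\in F\cap\Omega$. Take $y\in K$ with $|y-z|\le1$. Then $1<\operatorname{dist}(y,Z)\le5/4$. Consider the ball of radius $1/4$ centred halfway between $y$ and its nearest point in $Z$. It lies in $F$, within distance $2$ of $z$, and at distance more than $1/4$ from $Z$. Hence it lies in $F\cap U$.

These balls, one for each such cell, have bounded overlap. So $|F\cap\Omega|\le C|F\cap U|$, and Jensen's inequality gives
$$\mathbb P(Z\not\leftrightarrow Y\text{ in }U)\le\mathbb P(Z\not\leftrightarrow Y\text{ in }\Omega)^{1/C}.$$
Averaging over $(W,Z)$ finishes the proof. ∎

### A.2. The percolation estimates

For $r\ge1$ let
$$\psi(r)=\sup\mathbb P\big(\gamma\not\leftrightarrow\bar B(y,r)\text{ in }B(0,4r)\big),$$
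over $|y|\le3r$ and chains $\gamma$ from $0$ to $B(0,r)^c$. Call an integer $R$ a *$\delta$-record* if $j^\delta\pi(j)\le R^\delta\pi(R)$ for all integers $1\le j\le R$.

**Lemma A.2.** For each $\psi_0>0$ there are $\delta,R_0>0$, independent of $\lambda$, such that $\psi(R/3)\le\psi_0$ for every $\delta$-record $R\ge R_0$.

*Proof.* Let $\zeta$ be small and $R$ large. Put $r=R/3$ and $s=\lceil\zeta^2R\rceil$. Fix $\gamma$ and $y$; we may assume $|y|>r$. Choose $x_i\in\gamma$ with $3i\le|x_i|<3i+1$, for $1\le i\le m=\lfloor r/20\rfloor$. Then $|x_i-x_j|\ge2|i-j|$. Let $\mathcal F_i$ be generated by $\mathcal P\cap B(x_i,s)$, and set
$$F_i=\{x_i\leftrightarrow\bar B(x_i+y,r/2)\text{ in }B(x_i,|y|)\},$$
$$G_i=\{x_i\leftrightarrow B(x_i,s)^c\}\cap\{\mathbb P(F_i\mid\mathcal F_i)\ge1-\zeta\}.$$
It suffices that one $F_i$ occurs.

Cover the sphere of radius $|y|$ about $x_i$ by $J=J(d)$ closed balls of radius $r/2$ centred on it. Choose $\delta\le1/4$ with $1-\zeta^{2\delta}\le\zeta^J/2$. Since $R$ is a record, $\pi(s)-\pi(R)\le\zeta^J\pi(s)/2$. By Markov's inequality, with probability at least $\pi(s)/2$ we have both
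$$x_i\leftrightarrow B(x_i,s)^c\qquad\text{and}\qquad\mathbb P(x_i\not\leftrightarrow B(x_i,R)^c\mid\mathcal F_i)\le\zeta^J.$$
In that case the Harris inequality shows that one of the $J$ balls is missed with conditional probability at most $\zeta$. By rotation invariance, $g:=\mathbb P(G_i)\ge\pi(s)/(2J)$.

The events $G_i,G_j$ are independent if $|i-j|\ge s$. For $1\le|i-j|<s$,
$$\mathbb P(G_i\cap G_j)\le\pi(|i-j|)^2\le(R/|i-j|)^{1/2}\pi(s)^2.$$
Also $g\le1=\pi(1)^2\le R^{1/2}\pi(s)^2$. Thus $\operatorname{Var}\sum_i\mathbf 1_{G_i}\le Cm\sqrt{Rs}\,\pi(s)^2\le C\zeta(mg)^2$.

So at least $mg/2$ of the $G_i$ occur, except with probability $C\zeta$. Since $\mathbb P(G_i\setminus F_i)\le\zeta g$, fewer than $mg/2$ of the events $G_i\setminus F_i$ occur, except with probability $2\zeta$. Hence $\psi(r)\le C\zeta$. ∎

**Lemma A.3.** Let $X$ be a chain of diameter at least $2r$, and let $\sigma$ be a curve of length $\ell$ from a point of $X$ to $y$. Then
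$$\mathbb P(X\not\leftrightarrow\bar B(y,r)\text{ in }\sigma^{8r})\le\lceil\ell/r\rceil\,\psi(r)^{c_0}.\tag{A.2}$$
Moreover, there are $\psi_0,M,c>0$ such that $\psi(r)\le\psi_0$ implies $\psi(r')\le\exp(-(r'/r)^c)$ for all $r'\ge Mr$.

*Proof.* Place points $y_0\in X,y_1,\dots,y_{\lceil\ell/r\rceil}=y$ along $\sigma$ with gaps at most $r$. Apply Lemma 4.1 with $A=\bar B(y_i,r)$, $Y=\bar B(y_{i+1},r)$, $\Omega=\sigma^{6r}$ and $\Omega'=\sigma^{8r}$. If $\gamma$ ends at $z\in A^1$, then $X\cup\gamma$ contains a chain from $z$ to $B(z,r)^c$. Moreover $|z-y_{i+1}|\le3r$ and $B(z,4r)\subset\Omega$. Each step thus fails with probability at most $\psi(r)^{c_0}$, proving (A.2).

Let $k=\lceil3/c_0\rceil$, $M=100k$ and $r'\in[Mr,M^2r]$. Take $\gamma,y$ as in the definition of $\psi(r')$, with $y=te_1$ and $t\ge0$. Choose $x_i\in\gamma$ with $\rho_i=|x_i|\in[20ir,20ir+1)$, for $1\le i\le2k$. After a reflection, $k$ of them satisfy $x_i\cdot e_2\le0$.

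From each of these, follow the sphere of radius $\rho_i$ inside $\{x\cdot e_2\le0\}$ to $-\rho_ie_1$. Continue along the quarter circle to $\rho_ie_2$, and then straight to $te_1+\rho_ie_2$. These $k$ curves have length at most $6r'$ and mutual distances at least $19r$. Their $8r$-offsets are disjoint and lie in $B(0,4r')$. The $r$-balls around their endpoints lie in $\bar B(y,r')$. By (A.2) and independence,
$$\psi(r')\le\big(7M^2\psi(r)^{c_0}\big)^k\le\psi(r)^2$$
if $\psi(r)\le\psi_0$ and $\psi_0$ is small. Iteration gives the second claim. ∎

*Proof of Proposition 4.2.* For a Borel set $S\subset B(0,R)$, let $C_S$ consist of $0$ and its cluster in $\mathcal P\cap S$. Put $\phi_\lambda(R)=\inf_S\lambda\,\mathbb E|C_S^1\setminus S|$, which is nondecreasing in $\lambda$. For $r>0$ and $\lambda<\lambda'$,
$$\pi_\lambda(r+R+1)\le\phi_\lambda(R)\pi_\lambda(r),\qquad\pi_{\lambda'}(R)\ge1-(\lambda/\lambda')^{\phi_\lambda(R)}.\tag{A.3}$$

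For the first inequality, condition on $C_S$. On a connecting chain, the point following the last visit to $C_S$ lies in $C_S^1\setminus S$ and is connected to distance $r$ through unexplored points. Now apply the Mecke formula.

For the second, let $K$ be $B(0,R)^c$ together with its cluster, and let $S=\mathbb R^d\setminus K^1$. Given $K$, the process in $S$ is fresh. The connection fails exactly when $0\in S$, and the pivotal locations then form $C_S^1\setminus S$. Russo's formula gives $\lambda\,\partial_\lambda\pi_\lambda(R)\ge\phi_\lambda(R)(1-\pi_\lambda(R))$, which we integrate.

Fix $\psi_0$ from Lemma A.3, and then $\delta,R_0$ from Lemma A.2.

(a) If $\lambda<\lambda_c$, then (A.3) with $\lambda'<\lambda_c$ shows that $\phi_\lambda(R)\to0$, so $\pi_\lambda$ decays exponentially. Testing with a straight chain gives $1-\psi(r)\le(r+2)\pi_\lambda(2r)\to0$. By Lemmas A.2 and A.3, there is no record $R\ge R_0$. Hence $\pi_\lambda(j)\le(R_0/j)^\delta$ for all $j\geq 1$ and all $\lambda<\lambda_c$.

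Now take $\lambda=(1-\epsilon)\lambda_c$ and let $\lambda'\uparrow\lambda_c$ in (A.3). We obtain $\phi_\lambda(R)\le1/2$ for some $R\le\epsilon^{-C}$. Iterating the first inequality in (A.3) proves (a).

(b) By (A.3), $\phi_\lambda\ge1$ whenever $\lambda>\lambda_c$. Therefore $\pi\ge\epsilon/2$ at intensity $(1+\epsilon)\lambda_c$. It follows that $j^\delta\pi(j)>R_0^\delta$ for some $j\le\epsilon^{-C}$, so there is a record in $[R_0,\epsilon^{-C}]$. Thus
$$\psi(r)\le e^{-r^c}\qquad\text{for }r\ge\epsilon^{-C}.\tag{A.4}$$
To get (b), apply (A.2) with $r=s/1000$, a straight chain of length $2r$ starting at $0$, and a segment of length $3s$.

(c) By Lemma 4.1 it suffices to bound $\mathbb P(X\not\leftrightarrow Y\text{ in }B(0,s-3))$ for a deterministic chain $X$ from $0$ to distance $s/2-1$. Let $r=s^{1/(4d)}$. We may assume $\epsilon\ge1/r$ and that (A.4) applies.

Choose at least $cs/r$ points $y_i\in Y$ whose norms lie in $[s/4,s/2-1]$ and differ by at least $20r$. Join $X$ to $y_i$ by a curve $\sigma_i$ of length at most $2s$ that stays within distance one of the sphere through $y_i$. The tubes $\sigma_i^{8r}$ are disjoint.

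Every $z$ with $R:=|z-y_i|\le r+1$ is connected to $y_i$ in $\sigma_i^{6r}$ with probability at least $\tau=c\epsilon r^{-d}$. Indeed, a connection from $z$ to distance $R+1$ passes within distance one of a point of a $1/2$-net of the sphere $\partial B(z,R)$, and all points of that sphere are equivalent under rotation. By (A.2) and Lemma 4.1 with $A=\bar B(y_i,r)$,
$$\mathbb P(X\not\leftrightarrow y_i\text{ in }\sigma_i^{8r})\le3s\,\psi(r)^{c_0}+(1-\tau)^{c_0}\le1-c_0\tau/2.$$
By independence, all tubes fail with probability at most $\exp(-cs/r^{d+2})\le\exp(-c\sqrt s)$. ∎

### A.3. Hubs and the endpoint decomposition

We treat two settings together, with a large parameter $L$.

* In the *curved* setting, $L=n^{1/(4d)}$ and $\mathcal X=n^{1/d}\mathcal M$. We write $f(x)$ for $f(n^{-1/d}x)$.
* In the *flat* setting, $\mathcal X=\mathbb R^d$ and $f\equiv1$.

In both, $Q$ is a Poisson process of intensity $f$. We write $T$, $E_\rho$ and $\Delta$ for the sample distance, the exit cost and the macroscopic distance on $\mathcal X$. Minimizing paths are called geodesics. In the flat setting they exist almost surely, and $T(0,Re_1)/R\to\mu=\mu(\alpha,d)$ almost surely [12, 13].

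In the curved setting, conditioning on $|Q|=n$ multiplies probabilities by at most $C\sqrt n$. It gives $T=n^{\alpha/d}D_{Q_n,\alpha}$, while $\Delta=n^{1/d}D^d_\alpha$.

On a ball of radius $R\le L^3$, projection onto the tangent space is a chart that distorts distances and volumes by a factor $1+O(R/L^4)$. The function $f$ varies by a factor of the same form. Define the local critical length and its cost by
$$u(x)=r_cf(x)^{-1/d},\qquad w(x)=u(x)^\alpha.$$
For $\alpha=o(L)$, the function $w$ is constant up to a factor $2$ on these balls.

**Lemma A.4.** There are $\eta,c\in(0,1)$ with the following property. Let $s\le L$ be large, let $N=s^{d+2}$ and $z\in\mathcal X$. With probability at least $1-e^{-s^c}$, the ball $B(z,3s)$ contains at most $s^{d+1}$ points of $Q$, and there is $z^*\in Q\cap B(z,s/100)$ such that
$$E_s(z^*)\le Nw(z),\qquad E_s(y)\ge w(z)/4,\qquad T(y,z^*)\le NE_s(y)$$
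for all $y\in Q\cap B(z,s/10)$ and all $2\le\alpha\le s^\eta$.

*Proof.* Put $\epsilon=s^{-\eta}$ with $\eta$ small, and $u=u(z)$. The distortion of the chart on $B(z,3s)$ is $o(\epsilon)$. The bound on the number of points is a Poisson tail estimate. An *$r$-path* is a path in $Q$ with edges of length at most $r$.

Measured in units of $(1-\epsilon)u$, the projected process has intensity at most $(1-\epsilon)\lambda_c$. By Proposition 4.2(a) and the Mecke formula, except with probability $e^{-s^c}$ no $y$ has a $(1-\epsilon)u$-path leaving $B(y,s)$. This gives the second inequality.

Now use units of $(1+\epsilon)u$ in the chart, and let $s'=s/((1+\epsilon)u)$. The process splits into independent Poisson processes $\mathcal P$ and $\mathcal P'$. The first is homogeneous of intensity $\lambda=(1+\epsilon/2)\lambda_c$, and the second has intensity at least $\epsilon\lambda_c/2$. Chains in $\mathcal P$ are $(1+\epsilon)^2u$-paths. Proposition 4.2(b) provides $z^*\in\mathcal P$ and the first inequality.

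Fix $r=(1+\epsilon)^ju<s$ with $j\ge2$, and fix locations $x\in B(z,s/100)$ and $y\in B(z,s/10)$. Let $\Omega$ be the chart ball $B(x,s')$, and define the following sets.

* $K$ consists of $x$ and its cluster in $\mathcal P\cap\Omega$.
* $\mathcal C$ consists of $y$ and the points joined to it by $r$-paths in $B(z,3s)$.
* $Y'$ is the set of locations in $B(z,3s)$ within distance $r$ of $\mathcal C$.

Let $F$ be the event that $x\leftrightarrow B(x,s'/2)^c$, that $\mathcal C$ leaves $B(y,s)$, and that $K\cap Y'=\emptyset$. Let $V=|K^1\cap Y'\cap\Omega|$, computed in the chart. We bound $\mathbb P(F)$ by conditioning in two ways.

First condition on $\mathcal C$, assumed to leave $B(y,s)$. There is a sequence $Y$ as in Proposition 4.2(c), for centre $x$ and scale $s'$, with $Y^1\subset Y'$. To get it, take an exiting $r$-path and subdivide any step longer than $4$ in the chart. The process $\mathcal P$ is still Poisson outside $Y'$. Resample it inside $Y'$. On $F$, the cluster of $x$ remains $K$ with conditional probability $e^{-\lambda V}$. Proposition 4.2(c) therefore gives
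$$\mathbb E[e^{-\lambda V}\mathbf 1_F]\le e^{-s^{c_1}},\qquad c_1=c_1(d)>0.$$

Next condition on $K$ and $Q\setminus K^1$. On $F$, the cluster $\mathcal C$ avoids $K^1$, so it equals the cluster computed from $Q\setminus K^1$. Moreover $\mathcal P'$ must have no point in the contact region of volume $V$. Since $\mathcal P'\cap K^1$ is unexplored,
$$\mathbb P(F,\ V>t)\le e^{-\epsilon\lambda_ct/2}.$$
Taking $t=s^{c_1}/(2\lambda)$ and $\eta<c_1/2$, the two bounds give $\mathbb P(F)\le e^{-s^c}$.

Apply the Mecke formula to the pair $(x,y)$ and sum over $j$. Except with probability $e^{-s^c}$, every $y$ having an $r$-path out of $B(y,s)$ is joined to $z^*$ by an $r$-path in $B(z,3s)$. For $r\ge s$ this is trivial.

Let $r_y\ge(1-\epsilon)u$ be the longest edge of the optimal exit path from $y$. Choose $r=(1+\epsilon)^ju$, with $j\ge2$, in $[r_y,(1+4\epsilon)r_y]$. Then $T(y,z^*)\le s^{d+1}e^4r_y^\alpha\le NE_s(y)$. ∎

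From now on $s=L^a$ and $2\le\alpha\le s^\eta$. The symbol $\Lambda$ denotes a power $s^C$, where $C$ depends on $d$ but not on $a$, and may change from line to line. Only finitely many such powers occur. We fix $a=a(d)$ so small that all are at most $L^{1/20}$.

Take an $s/100$-net of $\mathcal X$, or of $B(0,L^4)$ in the flat setting. Let $\mathcal G$ be the event that Lemma A.4 holds at every net point. It does not depend on $\alpha$, and $\mathbb P(\mathcal G^c)\le e^{-L^c}$. The *hub* $x^*$ of a location $x$ is the point $z^*$ of its nearest net point, so $|x-x^*|\le s/50$. In the flat setting, the statements below concern points of $B(0,L^3)$.

On $\mathcal G$ we have
$$w(x)/10\le E_s(x),\qquad T(x,x^*)\le NE_s(x)\qquad(x\in Q),\tag{A.5}$$
$$T(x^*,y^*)\le\Lambda\,(1+|x-y|)\,w(x)\qquad(|x-y|\le L^3/2).\tag{A.6}$$
Indeed, the hubs of net points $z,z'$ within distance $s/20$ satisfy $T(z^*,z'^*)\le N^2w(z')$, and (A.6) follows by chaining.

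Any two points are joined in $\mathcal X$ by a curve of length at most $C|x-y|$. Following hubs along it gives
$$T(x,y)\le C(1+|x-y|/s)(2s)^\alpha.\tag{A.7}$$
Since $\alpha\ge2$, *edges of geodesics have length at most $Cs$*. In the flat setting this also holds for an edge $[x,y]$ with only $x\in B(0,L^3)$. If it were longer than $2s$, a hub near $x$ would lie in the open ball with diameter $[x,y]$, and inserting it would lower the cost.

We cut a geodesic into *pieces* as follows. It starts at $x_0$, and $x_{i+1}$ is the first vertex after $x_i$ outside $B(x_i,s)$. Let $t_i=T(x_i,x_{i+1})$. Then $|x_{i+1}-x_i|\le Cs$, and (A.5), applied from each end of the piece, gives
$$t_i\ge w(x_i)/10,\qquad T(x_i,x_i^*)\le Nt_i,\qquad T(x_{i+1},x_{i+1}^*)\le Nt_i.\tag{A.8}$$

**Lemma A.5.** Let $\rho_0=s^{d+6}$. On $\mathcal G$, a geodesic from $x\in Q$ that leaves $B(x,\rho_0)$ has, before leaving, a vertex $v$ with $T(v,x^*)\le\Lambda w(x)$.

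*Proof.* Put $K=\lceil s^{d+4}\rceil$ and $w=w(x)$. The vertices $x_0,\dots,x_{2K}$ all precede the exit. Let $S_k=T(x_{K-k},x_{K+k})$, so that $S_{k+1}-S_k=t_{K-k-1}+t_{K+k}$. Compare the geodesic with the route through the hubs of $x_{K-k}$ and $x_{K+k}$. By (A.6) and (A.8),
$$S_k\le N(S_{k+1}-S_k)+k\Lambda_1w\qquad(1\le k<K),$$
for a fixed power $\Lambda_1$ of $s$.

Suppose that $t_i\ge\Lambda_1w$ for every $i<2K$. Then $k\Lambda_1w\le S_k/2$, so $S_{k+1}\ge(1+1/(2N))S_k$. This gives $S_K\ge e^{s^2/4}w$. But (A.7) gives $S_K\le CKs^{2\alpha}w$, a contradiction since $\alpha\le s$.

Hence some $t_i<\Lambda_1w$. By (A.6) and (A.8), we may take $v=x_i$. ∎

Let $x,y\in Q$ with $|x-y|\ge3\rho_0$. Apply Lemma A.5 at both ends of their geodesic. Together with the triangle inequality, this gives
$$0\le T(x,x^*)+T(x^*,y^*)+T(y^*,y)-T(x,y)\le\Lambda(w(x)+w(y)).\tag{A.9}$$
Applying the lemma to the optimal exit path gives $T(x,x^*)\le E_{L^2}(x)+\Lambda w(x)$. Conversely, one may exit through the hubs, using (A.6). Thus
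$$|E_{L^2}(x)-T(x,x^*)|\le\Lambda L^2w(x).\tag{A.10}$$
Finally, let $x,y\in\mathcal X$ with $|x-y|\ge4\rho_0$, and let $x',y'\in Q$ lie within distance $s^4$ of $x,y$. By (A.6) and (A.9),
$$T(x',y')\ge T(x^*,y^*)-\Lambda(w(x)+w(y)).\tag{A.11}$$

### A.4. Concentration and passage to the limit

In the flat setting, let $\tau_L$ be the least cost of a path from $B(0,s^2)$ to $B(Le_1,s^2)$, and let $m_LL$ be a median of $\tau_L$. Here $w=r_c^\alpha$. By (A.6) and (A.8),
$$r_c^\alpha/\Lambda\le m_L\le\Lambda r_c^\alpha.\tag{A.12}$$

**Lemma A.6.** With probability at least $1-e^{-L^c}$, we have $\tau_L\ge(1-L^{-1/4})m_LL$, and some path between the two balls that stays in $B(0,L^2)$ costs at most $(1+L^{-1/4})m_LL$.

*Proof.* For $\omega\in\mathcal G$, let $\Gamma$ be a geodesic from $0^*$ to $(Le_1)^*$. By (A.11), its cost is at most $\tau_L+\Lambda w$. By (A.6) and (A.8), it has at most $\Lambda L$ pieces, and so it stays in $B(0,L^2)$.

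Let $v$ be a vertex of $\Gamma$. Going from $v$ in either direction, we reach a vertex within cost $\Lambda w$ of $v^*$: either the one given by Lemma A.5 or an endpoint. As $v$ lies on the geodesic between these two vertices, $T(v,v^*)\le\Lambda w$. Hence any two vertices of $\Gamma$ within distance $Cs$ are within cost $\Lambda w$. In particular each piece costs at most $\Lambda w$.

Use as independent coordinates the restrictions of $Q$ to grid cubes of side $s$ covering $B(0,2L^4)$, and its restriction to the remaining region. Let $n_j$ be the number of pieces with a vertex in cube $j$. The part of $\Gamma$ between its first and last visits to the cube costs at most $\Lambda w$. So $n_j\le\Lambda$ by (A.8), and $\sum_jn_j^2\le\Lambda L$.

Let $\omega'\in\mathcal G$, and call a piece intact if all its vertices belong to $\omega'$. We build a path in $\omega'$ through the hubs of $\omega'$.

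* Each maximal run of intact pieces is kept. By (A.5) in $\omega'$, joining its two ends to their hubs costs at most $\Lambda w$.
* Each other piece, and the final incomplete one, is replaced by a route between hubs. By (A.6), this costs at most $\Lambda w$.

Therefore
$$\tau_L(\omega')\le\tau_L(\omega)+\Lambda w\Big(1+\sum_jn_j\mathbf 1_{\omega_j\ne\omega'_j}\Big).\tag{A.13}$$

Talagrand's inequality [17, Theorem 4.1.1] states that, on a product space, $\mathbb P(\mathcal A)\,\mathbb P(d_T(\cdot,\mathcal A)\ge t)\le e^{-t^2/4}$, where
$$d_T(\omega,\mathcal A)=\sup_{\|v\|_2=1}\inf_{\omega'\in\mathcal A}\sum_j|v_j|\mathbf 1_{\omega_j\ne\omega'_j}.$$
Take $\mathcal A=\mathcal G\cap\{\tau_L\ge h+wL^{2/3}\}$. By (A.13), every $\omega\in\mathcal G\cap\{\tau_L\le h\}$ has $d_T(\omega,\mathcal A)\ge L^{1/6}/\Lambda$. Choosing $h=m_LL$ and $h=m_LL-wL^{2/3}$ gives
$$\mathbb P(|\tau_L-m_LL|\ge wL^{2/3})\le e^{-L^c}.$$
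By (A.12), the relative error is at most $\Lambda L^{-1/3}=o(L^{-1/4})$. ∎

Return to both settings. A curve from $x$ to $y$ must leave a ball around each endpoint. Hence (A.12) gives
$$m_L\Delta(x,y)\ge\min(|x-y|,L^3)\,(w(x)+w(y))/\Lambda.\tag{A.14}$$

**Lemma A.7.** For each $\alpha\in[2,s^\eta]$, with probability at least $1-e^{-L^c}$,
$$T(x^*,y^*)=(1+O(L^{-1/4}))\,m_L\Delta(x,y).$$
This holds for all $|x-y|\ge L^2$ in the curved setting, and for $(x,y)=(0,L^2e_1)$ in the flat setting.

*Proof.* Put $\ell(x)=Lf(x)^{-1/d}$. Consider net points $z,z'$ with $\big||z-z'|-\ell(z)\big|\le s^{3/2}$. In a chart of radius $CL^2$ around $z$, couple $Q$ between two homogeneous Poisson processes of intensities $(1\pm CL^{-2})f(z)$.

Rescale each to unit intensity and rotate. Then $z$ becomes $0$, and $z'$ becomes $Le_1+O(s^{3/2})$. Costs are multiplied by $(1+O(\alpha L^{-2}))f(z)^{\alpha/d}$. Apply the lower bound of Lemma A.6 to the larger process and the upper bound to the smaller one, and take a union bound over $z,z'$.

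If $|x-y|=\ell(x)+O(s)$, then $\Delta(x,y)=(1+O(s/L))Lf(x)^{-\alpha/d}$. So, on an event of the stated probability contained in $\mathcal G$, all such pairs satisfy:

(i) if $x,y\in Q$, every path between them inside $B(x,2\ell(x))$ costs at least $(1-CL^{-1/4})m_L\Delta(x,y)$;

(ii) $T(x^*,y^*)\le(1+CL^{-1/4})m_L\Delta(x,y)$.

For (ii) we used (A.11) and (A.14) to move the endpoints to the hubs.

Now take distant $x,y$. Cut a geodesic from $x^*$ to $y^*$ at its successive exits from the balls $B(v_i,\ell(v_i))$, where $v_i$ is the previous cut point. By (i) and the triangle inequality for $\Delta$,
$$T(x^*,y^*)\ge(1-CL^{-1/4})m_L\Delta(x,y)-\Lambda L(w(x)+w(y)).$$
In the flat setting this geodesic stays in $B(0,L^3)$, by (A.6) and (A.8).

Conversely, cut an almost minimizing curve for $\Delta$ in the same way. Use (ii) for each complete part and (A.6) for the remainder. This gives
$$T(x^*,y^*)\le(1+CL^{-1/4})m_L\Delta(x,y)+\Lambda Lw(y).$$
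By (A.14), the additive terms are relative errors of size at most $\Lambda/L$. ∎

*Proof of Proposition 2.3.* Work in the flat setting. The balls defining $\tau_{L^2}$ have radius $s^4$. So Lemma A.7 and (A.11) give
$$m_{L^2}=(1+O(L^{-1/4}))\,m_L.$$
The restriction on $\alpha$ weakens as $L$ grows, and we may iterate along $L_j=L^{2^j}$. Thus $m_{L_j}$ converges to some $m_\infty=(1+O(L^{-1/4}))m_L$. By Lemma A.6, $\tau_{L_j}/L_j\to m_\infty$ in probability.

We identify $m_\infty$ with $\alpha$ held fixed. On $\mathcal G$, by (A.5), (A.6) and (A.11),
$$0\le T(0,Le_1)-\tau_L\le NE_s(0)+NE_s(Le_1)+\Lambda w.$$
Also $E_s(0)\le T(0,2se_1)$, which is of order $s$ in probability, and likewise at $Le_1$. The right side is therefore $o(L)$ in probability, and $m_\infty=\mu$. We have proved that
$$m_L=(1+O(L^{-1/4}))\,\mu(\alpha,d)\qquad\text{uniformly for }2\le\alpha\le L^{a\eta}.\tag{A.15}$$
The proposition follows from (A.12) with $L$ a sufficiently large fixed power of $\alpha$. ∎

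*Proof of Theorem 2.2.* Work in the curved setting, conditioned on $|Q|=n$. By Lemma A.7 and (A.15), for each $\alpha\in[2,s^\eta]$, with probability at least $1-e^{-L^c}$,
$$T(x^*,y^*)=(1+O(L^{-1/4}))\,\mu\,\Delta(x,y)\qquad\text{whenever }|x-y|\ge L^3.\tag{A.16}$$

We make this simultaneous in $\alpha$. A self-avoiding path between such hubs has at most $n$ edges, and its longest edge has length $\ell_{\max}\in[1/n,Cn]$. The derivative in $\alpha$ of the logarithm of its cost lies between $\log\ell_{\max}-\log n$ and $\log\ell_{\max}$. So $\log T(x^*,y^*)$ is $C\log n$-Lipschitz in $\alpha$, while $\log\Delta(x,y)$ is $C$-Lipschitz.

If $|\alpha-\alpha'|\le1/n$, then (A.16) holds for both values together with positive probability. It follows that $\mu(\alpha,d)/\mu(\alpha',d)=1+O(L^{-1/4})$. A union bound over a grid of mesh $1/n$ now gives (A.16) for all $\alpha$ at once.

After rescaling, $\rho_n$ becomes $L^2$ and the separation $n^{-1/(4d)}$ becomes $L^3$. Apply (A.9) and (A.10) to $q(x),q(y)$, and use (A.6). On $\mathcal G$, for every $\alpha$ in the range,
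$$T(x,y)-E_{L^2}(x)-E_{L^2}(y)=T(x^*,y^*)+O\big(\Lambda L^2(w(x)+w(y))\big).$$
By (A.14), the last term is a relative error $O(\Lambda/L)$. The total relative error is $O(L^{-1/4})=O(n^{-1/(16d)})$. It remains to choose $\kappa$ so small that $n^\kappa\le s^\eta$ and the failure probability is at most $\exp(-n^{2\kappa})$. ∎

*Proof of Proposition 2.4.* Let $f_0$ be uniform. Choose $0<r<|x-y|$ and a Lipschitz function $g$ of mean zero with $g=-1$ on $B(x,r)$. Choose $h_n>0$ with $nh_n^2\to0$ and $\alpha_nh_n\to\infty$, and let $f_n=f_0(1+h_ng)$.

The Kullback–Leibler divergence between the two laws of $Q_n$ is $O(nh_n^2)$, so their total variation distance tends to zero. Every curve from $x$ to $y$ has length at least $r$ inside $B(x,r)$. Hence the ratio of the two macroscopic distances is at least $c(1-h_n)^{-(\alpha_n-1)/d}$, which tends to infinity. No statistic can be asymptotic to both. ∎

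### A.5. The coefficient of variation

*Proof of Theorem 3.1.* We keep the rescaled sample of size $n$, and write $T=T(x,y)$ and $\theta=\alpha/d$. Assume $f(x)\le f(y)$. By Proposition 2.3,
$$\mu\Delta(x,y)=n^{1/d}e^{O(\alpha)}.\tag{A.17}$$
All distances and exit costs are at most $(Cn^{1/d})^\alpha$. The exceptional event of Theorem 2.2 therefore contributes negligibly to first and second moments, and
$$\big\|T-E_{L^2}(x)-E_{L^2}(y)-\mu\Delta(x,y)\big\|_2\le2n^{-1/(20d)}\mu\Delta(x,y).\tag{A.18}$$
This proves the first statement.

*Moments of the exit cost.* We use Lemma A.4 on a net at scale $s_1=(\alpha\log n)^{C_1}$. Choose $C_1$ so that $\alpha\le s_1^\eta$ and the total failure probability is at most $e^{-(\alpha\log n)^2}$. After decreasing $\kappa$, we have $s_1\le L$. Let $\mathcal G_1$ be the resulting good event. Its complement is again negligible for the moments.

Let $R$ be the least $r$ for which an $r$-path from $q(x)$ leaves $B(q(x),s_1)$. On $\mathcal G_1$ we have $R\le s_1$ and $E_{s_1}(x)\le s_1^{d+1}R^\alpha$. By (A.5) and (A.6) at scale $s_1$,
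$$E_{L^2}(x)\le s_1^C\big(R^\alpha+L^2w(x)\big).$$

By [16, Theorem 3 and its corollary], the probability that an added point has a finite cluster at intensity $\lambda$ and connection radius one is asymptotic to $e^{-\omega_d\lambda}$ as $\lambda\to\infty$. It is thus at most $Ce^{-\omega_d\lambda}$ for all $\lambda$.

The law of the sample in $B(x,3s_1)$ has bounded density with respect to the Poisson law. Indeed, if this ball has $f$-mass $np$ with $p\le1/2$ and contains $j$ points, that density is $\mathbb P(\mathrm{Poi}(n-np)=n-j)/\mathbb P(\mathrm{Poi}(n)=n)\le C$. On $\mathcal G_1\cap\{R>r\}$, some sample point in $B(x,s_1)$ has no $r$-path leaving its $s_1$-ball. Comparison with a homogeneous process in the chart and the Mecke formula give
$$\mathbb P(R>r,\ \mathcal G_1)\le Cs_1^d\exp\big(-(1-o(1))\,\omega_df(x)r^d\big),$$
uniformly in $r$. Put
$$J_k=\Big(\frac{k\theta}{e\,\omega_df(x)}\Big)^{\theta},\qquad k=1,2.$$
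Integrating the tail bound, using Stirling's formula and arguing likewise at $y$, we obtain
$$\|E_{L^2}(x)+E_{L^2}(y)\|_k\le(\alpha\log n)^C\Big((1+o(1))^\alpha J_k+n^{1/(2d)}e^{C\alpha}\Big).\tag{A.19}$$

*Below the threshold.* If $\alpha\le(1-\delta)\alpha_n^*$, then $e^{C\alpha}=n^{o(1)}$ and $J_2\le n^{(1-\delta)/d+o(1)}$. By (A.17)–(A.19), $\|T/(\mu\Delta(x,y))-1\|_2=O(n^{-c})$ with $c=c(d,\delta)>0$. This is the second statement.

*Above the threshold.* If $\alpha\ge(1+\delta)\alpha_n^*$, then $(\alpha\log n)^C=e^{o(\alpha)}$. Also $J_1\ge n^{1/d}e^{C\alpha}$ for every fixed $C$ and large $n$. Hence $\|T\|_k\le e^{o(\alpha)}J_k$.

For the reverse bound, define $r$ by $\omega_df(x)r^d=k\theta$. Consider the event that $B(x,1)$ and $B(y,1)$ each contain exactly one sample point, and that $B(x,r+1)$ contains no other. The multinomial formula shows that it has probability $e^{-(1+o(1))k\theta}$. On this event every edge at $q(x)$ has length at least $r$, so $T\ge r^\alpha$. Thus $\|T\|_k\ge e^{-o(\alpha)}J_k$.

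Since $J_2=2^\theta J_1$, we conclude that
$$1+\mathrm{CV}(T)^2=\frac{\|T\|_2^2}{\|T\|_1^2}=4^{\theta}e^{o(\alpha)},$$
which is the third statement. ∎
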